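# Limiting Stability Boundary of Multi-Harmonic Averaged Models of Fixed-Switching-Frequency DC-DC Converters

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized averaged (dynamic phasor) model replaces a switching converter by a time-invariant system for the first $K$ harmonics of its state. One would expect it to predict local stability correctly once $K$ is large. This is shown to be false, and the actual limit is determined. The converters are piecewise affine, of any order, and operate on a nondegenerate periodic orbit with transversal switchings. The comparators of the model act on the truncated waveform.

If each ramp slope exceeds the mean of the two signal slopes at its switching instant, the limit of the whole spectrum is obtained, with an explicit density. For a two-stage converter whose feedback signal has a corner, and whose stages share a quadratic Lyapunov function, the limiting stability condition is found in closed form. Besides the mean-slope condition, the subharmonic oscillation inequality must hold at *every* frequency, instead of only at half the switching frequency. For a standard stable buck converter, about a quarter of the model's eigenvalues become unstable. Finally, a corrected model is given whose growth rate converges to that of the converter, with none of these extra conditions.

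**KEY WORDS:** DC-DC power conversion, subharmonic oscillation, generalized averaging, harmonic state space, Hill matrix, circle criterion

## 1 Introduction

The classical averaged model of a DC-DC converter misses subharmonic oscillation. Fang [1] gave the exact boundary of this instability in two forms. The sampled-data form applies to general two-stage converters. The harmonic balance form, which builds on [2], applies to the buck converter and is a series over the switching harmonics. The two forms agree, so the harmonics contain the information that averaging loses.

This suggests a remedy: keep more harmonics in the averaged model. Generalized averaging [3, 4] does so, and its linearization is a truncated harmonic state-space, or Hill, matrix [5]. The model is time invariant, so ordinary simulation and design tools apply to it. Their use presupposes that the model is stable when the converter is.

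The known convergence results concern equations whose periodic coefficients are functions. They cover the eigenvalues in a bounded region [6, 7] and a projection of the matrix exponential [8]. The closest earlier result is due to Riedinger and Daafouz [9], who showed that the truncations of a stable harmonic matrix can fail to be stable at every order. A comparator adds an *impulse* to the periodic coefficient, which is outside the scope of these works. Moreover, stability of the model depends on all of its eigenvalues, and most of them leave every bounded region as $K$ grows.

This paper determines the limit of all the eigenvalues. The mechanism is as follows. A disturbance near the $n$-th harmonic has $K+n$ retained sidebands on one side and $K-n$ on the other. If the feedback signal has a corner at the switching instant, the sidebands decay like $1/k$. Their imbalance then leaves a term proportional to $\log\frac{K+n}{K-n}$, which does not vanish when $n$ grows with $K$. The model therefore behaves like a whole family of converters with complex modulator gains, and only one member of the family is the real converter.

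Several ideas are borrowed. Rewriting Hill's eigenvalue problem with compact operators is standard [7]. The logarithm resembles the level shift of a state coupled to a band [10]. The sensitivity of first-order equations to the way an impulse is approximated is known from [11]. The damping in the corrected model is a form of Tadmor's spectral viscosity [12].

Section 2 reviews the converter, and Section 3 analyzes the harmonic models. Section 4 derives the limiting spectrum and boundary condition. Section 5 gives examples, and Section 6 treats the corrected models. The contributions are listed in Section 7.

## 2 Brief Review of Converter Operation and Sampled-Data Analysis

Time is measured in clock periods, so $\omega_s=2\pi$. Each period has stages $S_1,\dots,S_{m+1}$. In stage $S_i$, the state $x\in\mathbf R^N$ obeys $\dot x=A_ix+b_i$. The clock starts $S_1$. For $i\le m$, the stage $S_i$ ends at the first time $d_i$ at which the signal $y_i=C_ix$ meets a continuously differentiable ramp $h_i(t)$. Constant offsets are included in $h_i$.

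The unified voltage/current mode model of [1] is the case $m=1$. Discontinuous conduction has $m=2$. A fixed switching instant corresponds to $C_i=0$.

Let $x^0(t)$ be a periodic orbit with switching instants $0=d_0^0<d_1^0<\dots<d_m^0<1$. Define

$$w_i=\dot x^0(d_i^{0-})-\dot x^0(d_i^{0+}),\quad \gamma_i=C_iw_i,\quad \kappa_i=\dot h_i(d_i^0)-C_i\dot x^0(d_i^{0-}),\quad \bar\kappa_i=\kappa_i+\frac{\gamma_i}2. \tag{1}$$

Thus $\gamma_i\neq0$ means that $y_i$ has a corner. The number $\bar\kappa_i$ is the ramp slope minus the *mean* of the two signal slopes.

For real $\eta$, let

$$\Phi(\eta)=e^{A_{m+1}(1-d^0_m)}J_m(\eta)\,e^{A_m(d^0_m-d^0_{m-1})}\cdots J_1(\eta)\,e^{A_1d^0_1},\qquad J_i(\eta)=I+\frac{w_iC_i}{\kappa_i-j\eta\gamma_i}. \tag{2}$$

The values at $\eta=\pm\infty$ are defined as limits. The matrix $\Phi=\Phi(0)$ is the usual sampled-data Jacobian (see [1, Eq. (8)] for $m=1$).

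**Standing assumption.** For each $i$, one has $C_ix^0(t)>h_i(t)$ on $[d^0_{i-1},d^0_i)$ and $\kappa_i>0$. Also, $1$ is not an eigenvalue of $\Phi$.

For $m=1$, the index $i$ is dropped and $D=d^0$ is the duty cycle. Let $M=e^{A_1D}e^{A_2(1-D)}$, let $y^0=Cx^0$, and define

$$S(z)=\dot y^0(D^-)+CM(zI-M)^{-1}w. \tag{3}$$

The "S plot" of [1, Eq. (20)] is $S(-1)$, and the subharmonic oscillation boundary is $S(-1)=\dot h(D)$.

## 3 Steady-State and Small-Signal Analysis of the Harmonic Models

### 3.1 The Models

Let $e_k(\tau)=e^{j2\pi k\tau}$. For a function $v$ of period one, $v_k$ is its $k$-th Fourier coefficient and $P_Kv=\sum_{|k|\le K}v_ke_k$. Let $\Lambda e_k=2\pi|k|e_k$, and let $*$ denote periodic convolution. Define

$$\langle v\rangle_n(\tau)=\frac1\theta\int_0^\theta e^{-j2\pi nu}\,v(\tau-u)\,du,$$

with $\langle v\rangle_n=v$ when $\theta=0$.

For $d=(d_1,\dots,d_m)$, let $A_d(\tau)$ and $b_d(\tau)$ be the periodic step functions equal to $A_i$ and $b_i$ in stage $S_i$. The state of the model is a real waveform $X=\sum_{|k|\le K}X_k(t)e_k$, governed by

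$$\dot X_k=-(j2\pi k+2\pi\varepsilon|k|)X_k+(A_dX+b_d)_k,\qquad C_i\langle X\rangle_0(d_i)=h_i(d_i). \tag{4}$$

The **standard model** has $\varepsilon=\theta=0$. It consists of the phasor equations of [3], closed by applying the switching law to the truncated waveform. The parameters $\varepsilon,\theta\ge0$ may depend on $K$. Three cases are treated together, as $K\to\infty$.

- **Model I** (includes the standard model): $\theta=0$ and $\varepsilon K\to0$.
- **Model II** (damped): $\theta=0$, $\varepsilon K\to\infty$ and $\varepsilon\log K\to0$.
- **Model III** (damped and filtered): $\varepsilon\log K\to0$, $\theta/\varepsilon\to0$ and $\varepsilon\theta K\to\infty$. An example is $\varepsilon=K^{-1/3}$, $\theta=K^{-1/2}$.

*Steady states* are equilibria $(X^K,d^K)$ of (4) such that $X^K\to x^0$ uniformly and $d^K\to d^0$. All results below hold for any such sequence. Put

$$w_i^K=(A_i-A_{i+1})X^K(d_i^K)+b_i-b_{i+1},\qquad \kappa_i^K=\dot h_i(d_i^K)-C_i\langle (X^K)'\rangle_0(d_i^K),$$

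where a prime denotes $\partial/\partial\tau$. If all $\kappa_i^K\ne0$, the second equation in (4) determines $d$ locally as a function of $X$. The Jacobian of the model is then

$$L_K\xi=-\xi'-\varepsilon\Lambda\xi+P_K(A_{d^K}\xi)+\sum_{i=1}^m(P_K\delta_{d_i^K})\,\frac{w_i^KC_i\langle\xi\rangle_0(d_i^K)}{\kappa_i^K}, \tag{5}$$

where $\delta_a$ is the periodic unit impulse at $a$.

Let $\alpha_K$ be the largest real part of an eigenvalue of $L_K$. The model is called stable if $\alpha_K<0$ and unstable if $\alpha_K>0$.

### 3.2 Kernel Estimates

For $\lambda\ge1$ and an integer $n$, put $\ell=\lambda+2\pi\varepsilon|n|$ and

$$\rho=\sum_{|k+n|\le K}\frac{e_k}{\lambda+j2\pi k+2\pi\varepsilon|k+n|},\qquad \tilde\rho=\sum_{|k+n|\le K}\frac{e_k}{\ell+j2\pi k}. \tag{6}$$

The second sum, taken over all $k$, is the Fourier series of the periodic function

$$r_\ell(\tau)=\frac{e^{-\ell\tau}}{1-e^{-\ell}},\qquad 0<\tau<1.$$

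This function jumps by $1$ at $\tau=0$, and $r_\ell(0^-)=1/(e^\ell-1)$.

**Lemma 1** *The following hold uniformly in $\lambda\ge1$ and $n$.*

*(a) $\|\rho-\tilde\rho\|_\infty=O(\varepsilon\log K)$, which tends to zero in all three models.*

*(b) $\|\tilde\rho\|_2^2\le\|r_\ell\|_2^2\le2/\ell$, and $0\le\mathbf{Re}\,\tilde\rho(0)\le\frac12+r_\ell(0^-)$.*

*(c) For every interval $\mathcal I$ of integers and every noninteger $\tau$,*

$$\Big|\sum_{k\in \mathcal I}\frac{e_k(\tau)}{\ell+j2\pi k}\Big|\le\frac{5}{|\sin\pi\tau|\,\min_{k\in \mathcal I}|\ell+j2\pi k|}.$$

*(d) In Model III, $\langle\rho\rangle_n(0)=r_\ell(0^-)+o(1)$.*

*Proof.* (a) The two coefficients in (6) agree at $k=0$. Otherwise they differ by at most $\varepsilon/(2\pi|k|)$, and there are $2K+1$ terms.

(b) Use Parseval's identity and

$$\sum_{k\in\mathbf Z}\frac{\ell}{\ell^2+4\pi^2k^2}=\frac12\coth\frac\ell2=\frac12+r_\ell(0^-).$$

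(c) Sum by parts. Partial sums of $e_k(\tau)$ are bounded by $1/|\sin\pi\tau|$. The variation of the coefficients is at most the integral of $2\pi/(\ell^2+4\pi^2x^2)$ over the convex hull of $\mathcal I$. This integral is at most $\pi/\min_{\mathcal I}|\ell+j2\pi k|$.

(d) If $|n|\le K/2$, then $\tilde\rho$ omits only frequencies with $|k|>K/2$. If $|n|>K/2$, then $\ell\ge\pi\varepsilon K$. In both cases $\|\tilde\rho-r_\ell\|_2=O((\varepsilon K)^{-1/2})$.

By (a) and the Cauchy–Schwarz inequality, replacing $\rho$ by $r_\ell$ changes $\langle\rho\rangle_n(0)$ by $O(\varepsilon\log K+(\varepsilon\theta K)^{-1/2})$. Finally, for $0<u<\theta\le\frac12$,

$$|e^{-j2\pi nu}r_\ell(-u)-r_\ell(0^-)|\le\frac{(\ell+\ell/\varepsilon)\,\theta e^{\ell\theta}}{e^\ell-1}=O(\theta/\varepsilon).\qquad\square$$

### 3.3 Steady State

**Lemma 2** *In each model, steady states exist for all large $K$, and $w_i^K\to w_i$. In Model I, $w_i^K-w_i=O(K^{-1/2})$. Moreover,*

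$$\kappa_i^K\to\bar\kappa_i\ \text{ in Models I and II},\qquad \kappa_i^K\to\kappa_i\ \text{ in Model III}.$$

*If these limits are positive, then for large $K$ each $d_i^K$ is the first crossing of $C_i\langle X^K\rangle_0$ and $h_i$ after $d_{i-1}^K$.*

*Proof. Existence.* Take $\lambda=1$ and $n=0$ in (6). Then $\rho$ is real and $\|\rho-r_1\|_2=O(K^{-1/2}+\varepsilon\log K)$. The condition $\dot X=0$ is equivalent to

$$X=\rho*((A_d+I)X+b_d). \tag{7}$$

Let $(x,d)$ range over a small closed ball about $(x^0(0),d^0)$. For a continuous function $E$, let $Y$ solve

$$Y'=A_dY+b_d+(A_d+I)E\ \text{ on }[0,1],\qquad Y(0)=x.$$

The affine map $E\mapsto(\rho-r_1)*((A_d+I)(Y+E)+b_d)$ is a contraction in the supremum norm for large $K$. Its fixed point depends continuously on $(x,d)$ and has norm $O(\|\rho-r_1\|_2)$. Let $E$ be this fixed point.

If $Y(1)=x$, then $Y=r_1*((A_d+I)(Y+E)+b_d)$, so $X=Y+E$ solves (7). Conversely, a solution of (7) has this form with $Y=r_1*((A_d+I)X+b_d)$. Equilibria near the orbit therefore correspond to zeros of the continuous map

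$$\Xi_K(x,d)=\Big(Y(1)-x,\ \big[C_i\langle Y+E\rangle_0(d_i)-h_i(d_i)\big]_{i=1}^m\Big).$$

Let $\Xi$ be the same map with $E=0$ and $\theta=0$. It is continuously differentiable and vanishes at $(x^0(0),d^0)$. Also $\sup|\Xi_K-\Xi|=O(\|\rho-r_1\|_2+\theta)$.

At the orbit, the derivative of the last $m$ components of $\Xi$ with respect to $d$ is triangular, with diagonal entries $-\kappa_i$. Its Schur complement in the full Jacobian is $\Phi-I$. Thus the zero of $\Xi$ is nondegenerate, and its Brouwer degree is $\pm1$. Hence $\Xi_K$ has zeros converging to it.

Any such zeros converge at the rate $O(\sup|\Xi_K-\Xi|)$, which is $O(K^{-1/2})$ in Model I. The statements on $w_i^K$ follow.

*Slopes.* Write $X=X^K$, $d=d^K$ and $f=A_dX+b_d$. Then $X'+\varepsilon\Lambda X=P_Kf$, so $\|X'\|_2\le\|f\|_2=O(1)$.

Let $\beta$ be the sawtooth equal to $\frac12-\tau$ on $(0,1)$. Its partial sums $\beta_K(\tau)=\sum_{k=1}^K\sin(2\pi k\tau)/(\pi k)$ are uniformly bounded, and they converge uniformly away from the integers. With $d_0=0$ and $w_0^K=f(0^-)-f(0^+)$, one has

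$$f=g-\sum_{i=0}^mw_i^K\beta(\cdot-d_i),$$

where $g$ is continuous and periodic, and $\|g'\|_2=O(1)$.

Consequently $g$ is uniformly Hölder continuous with exponent $\frac12$, and $\|P_Kg-g\|_\infty=O(K^{-1/2})$. Also $f_k=O(1/|k|)$, which gives $\|\varepsilon\Lambda X\|_\infty=O(\varepsilon\log K)$. Therefore, uniformly for small $u\ge0$,

$$(\dot h_i-C_iX')(d_i-u)=\bar\kappa_i-\gamma_i\beta_K(u)+O(\sqrt u)+o(1). \tag{8}$$

Since $\beta_K(0)=0$, this gives $\kappa_i^K\to\bar\kappa_i$ when $\theta=0$.

Next,

$$\int_0^u\beta_K=\sum_{k=1}^K\frac{1-\cos2\pi ku}{2\pi^2k^2}.$$

The terms are nonnegative, the full series equals $u(1-u)/2$, and the tail is $O(1/K)$. So the mean of $\beta_K$ over $[0,u]$ lies in $[0,\frac12]$. Its mean over $[u,u+\theta]$ is $\frac12+O(u+\theta+1/(K\theta))$. In Model III, $K\theta\to\infty$, and (8) gives $\kappa_i^K\to\bar\kappa_i-\gamma_i/2=\kappa_i$.

Integrating (8), after averaging it in Model III, now gives

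$$C_i\langle X\rangle_0(d_i-u)-h_i(d_i-u)\ge u\,\big(c_i-O(\sqrt u)-o(1)\big).$$

Here $c_i=\min(\kappa_i,\bar\kappa_i)$ in Models I and II, and $c_i=\kappa_i$ in Model III. If $c_i>0$, there is no crossing in an interval of fixed length before $d_i$. Uniform convergence and the standing assumption exclude the rest of the stage. □

### 3.4 Eigenvalues Near the $n$-th Harmonic

Write $A=A_{d^0}$. The ends of the retained band give rise to a one-sided problem. Call $\sigma$ an *edge exponent* if there are a nonzero $\zeta=\sum_{k\ge0}\zeta_ke_k\in L^2$ and numbers $a_i$ such that

$$\begin{aligned}
&(\sigma+j2\pi k)\zeta_k=(A\zeta)_k+\sum_ie_{-k}(d_i^0)\,w_ia_i\qquad(k\ge0),\\
&a_i=0\ \text{ if }\gamma_i\ne0,\qquad \kappa_ia_i=\sum_{k\ge0}C_i\zeta_k\,e_k(d_i^0)\ \text{ if }\gamma_i=0.
\end{aligned} \tag{9}$$

Define also

$$\eta_{K,n}=\frac1{2\pi}\log\frac{K+n}{K-n},\qquad |n|<K.$$

**Lemma 3** *Consider Model III, or Model I or II with all $\bar\kappa_i>0$. Then $\alpha_K$ is bounded above for large $K$. Let $K\to\infty$ along any sequence, and let $n=n_K$ be integers. For the eigenvalues $s$ of $L_K$, the numbers $\sigma=s+j2\pi n$ converge locally, with algebraic multiplicities, to the following discrete sets.*

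| Case | Model | Behavior of $n$ | Limit |
|---|---|---|---|
| (a) | I | $K-\lvert n\rvert\to\infty$ and $\eta_{K,n}\to\eta\in[-\infty,\infty]$ | zeros of $\det(e^\sigma I-\Phi(\eta))$ |
| (b) | I | $n=-K$ | edge exponents, with finite multiplicities |
| (c) | I | $\lvert n\rvert-K\to\infty$ | empty |
| (d) | II, III | $2\pi\varepsilon\lvert n\rvert\to\mu<\infty$ | zeros of $\det(e^{\sigma+\mu}I-\Phi)$ |
| (e) | II, III | $\varepsilon\lvert n\rvert\to\infty$ | empty |

*Proof. Step 1: the resolvent.* The numbers $\sigma$ are the eigenvalues of $L_{K,n}=e_{-n}L_Ke_n+j2\pi n$, which acts on the frequencies $|k+n|\le K$. Let $P$ be the projection onto these frequencies, and let $f\in L^2$.

By (5), the equation $(\lambda-L_{K,n})\zeta=Pf$ is equivalent to the following system for $\zeta$ and $a_i=C_i\langle\zeta\rangle_n(d_i^K)/\kappa_i^K$:

$$\begin{aligned}
\zeta&=\rho*(A_{d^K}\zeta+f)+\sum_l\rho(\cdot-d_l^K)\,w_l^Ka_l,\\
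\Delta_ia_i&=C_i\big\langle\rho*(A_{d^K}\zeta+f)\big\rangle_n(d_i^K)+\sum_{l\ne i}\langle\rho\rangle_n(d_i^K-d_l^K)\,C_iw_l^Ka_l,
\end{aligned} \tag{10}$$

where

$$\Delta_i=\kappa_i^K-C_iw_i^K\,\langle\rho\rangle_n(0).$$

Lemmas 1 and 2 give $\mathbf{Re}\,\Delta_i\ge c_i-|\gamma_i|/(e^\lambda-1)-o(1)$, with $c_i>0$ as in the proof of Lemma 2. Hence $1/\Delta_i$ is uniformly bounded for large $\lambda$ and $K$.

After division by $\Delta_i$, the system (10) reads $(\zeta,a)=\mathcal K(\zeta,a)+\mathcal Bf$ on $L^2\times\mathbf C^m$. Since $\|\rho*v\|_\infty\le\|\rho\|_2\|v\|_2$, Lemma 1 gives

$$\|\mathcal K\|+\|\mathcal B\|\le c\Big(\|\rho\|_2+\sum_{i\ne l}|\langle\rho\rangle_n(d_i^K-d_l^K)|\Big)\le c'\lambda^{-1/2}+o(1), \tag{11}$$

uniformly in $n$ and large $\lambda$.

Choose $\lambda_0$ so that (11) is at most $1/5$ for $\lambda\ge\lambda_0$ and large $K$. Then $G=(\lambda-L_{K,n})^{-1}P$ exists and $\|G\|\le1/4$. So no $\sigma$ lies within distance $\pi$ of a real number $\lambda\ge\lambda_0$. Since $n$ is arbitrary, $\alpha_K<\lambda_0$.

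From now on, $\lambda=\lambda_0$. The nonzero eigenvalues of the finite-rank operator $G$ are the numbers $1/(\lambda-\sigma)$, with the same multiplicities.

*Step 2: passage to the limit.* Suppose that $\rho\to\rho_\infty$ in $L^2$ and uniformly away from the integers. Suppose also that each $1/\Delta_i$ converges and that $n\theta\to0$.

Then $\mathcal K$ and $\mathcal B$ converge in operator norm. Their limits are obtained from (10) by using $\rho_\infty$, $d^0$, $w_i$, $\lim1/\Delta_i$ and point evaluation. Two facts justify this.

- The difference $A_{d^K}-A$ is bounded and is supported on a set whose measure tends to zero. Hence $\sup_\tau\|\rho_\infty(\tau-\cdot)(A_{d^K}-A)\|_2\to0$.
- Translation is continuous in $L^2$. In particular, the functions $\rho_\infty*v$ with $\|v\|_2\le1$ are equicontinuous.

By the Neumann series, $G$ converges in norm to a compact operator $G_\infty$. Nonzero eigenvalues of compact operators are continuous, with algebraic multiplicity, under norm convergence [13, Sec. IV.3]. It remains to identify $G_\infty$.

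*Step 3: case (a).* Here $\ell\to\lambda$, and $\rho_\infty=r_\lambda$ by Lemma 1(a) and (c). Split $\tilde\rho(0)$ into the symmetric sum over $|k|\le K-|n|$ and the remaining terms. This gives

$$\rho(0)=\tfrac12+r_\lambda(0^-)+j\eta_{K,n}+o(1).$$

Since $\eta_{K,n}=O(\log K)$ and $w_i^K-w_i=O(K^{-1/2})$,

$$\Delta_i=\kappa_i-j\eta_{K,n}\gamma_i-\gamma_ir_\lambda(0^-)+o(1).$$

In the limit, the first line of (10) says that $\zeta$ is periodic, satisfies $\lambda\zeta+\zeta'-A\zeta=f$ between the switching instants, and jumps by $w_ia_i$ at $d_i^0$. The second line says that

$$(\kappa_i-j\eta\gamma_i)\,a_i=C_i\zeta(d_i^{0-}).$$

For infinite $\eta$, this is read as $a_i=0$ if $\gamma_i\ne0$, and the term $j\eta\gamma_i$ is absent if $\gamma_i=0$.

Thus $G_\infty=(\lambda-\mathcal L_\eta)^{-1}$, where $\mathcal L_\eta\zeta=-\zeta'+A\zeta$ on periodic functions with $\zeta(d_i^{0+})=J_i(\eta)\zeta(d_i^{0-})$.

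Let $U(\tau)$ be the fundamental matrix of $\zeta'=A\zeta$ with these jumps, so that $U(1)=\Phi(\eta)$. Solving successively along a Jordan chain shows that the generalized eigenfunctions of $\mathcal L_\eta$ at $\sigma$ are the functions $e^{-\sigma\tau}U(\tau)p(\tau)$. Here $p$ is a vector polynomial with

$$p(\tau)=e^{-\sigma}\Phi(\eta)\,p(\tau+1).$$

The map $p\mapsto p(0)$ is an isomorphism from these polynomials onto the generalized eigenspace of $\Phi(\eta)$ at $e^\sigma$. This proves (a), including the multiplicities.

*Step 4: the other cases.* In case (b), $\rho_\infty=\sum_{k\ge0}e_k/(\lambda+j2\pi k)$ and $\rho(0)=-j(\log K)/2\pi+O(1)$. By the rate in Lemma 2, $1/\Delta_i$ tends to $0$ if $\gamma_i\ne0$, and to $1/\kappa_i$ if $\gamma_i=0$. With $f=(\lambda-\sigma)\zeta$, the limit of (10) is (9). The series in (9) converges by Lemma 1(c) and the Cauchy–Schwarz inequality, because $C_iw_i=0$ there.

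In case (d), $n=O(1/\varepsilon)$. Hence $n/K\to0$, $\eta_{K,n}\to0$ and $n\theta\to0$. Thus $\rho_\infty=r_{\lambda+\mu}$. Also $\Delta_i\to\kappa_i-\gamma_ir_{\lambda+\mu}(0^-)$, by the computation of Step 3 in Model II and by Lemma 1(d) in Model III. Therefore $G_\infty=(\lambda+\mu-\mathcal L_0)^{-1}$.

In case (c) the retained frequencies move away from zero, and in case (e) $\ell\to\infty$. By Parseval's identity and Lemma 1, the middle expression of (11) tends to zero. So $G_\infty=0$. □

Changing $n$ by a constant only translates the numbers $\sigma$. Changing its sign conjugates them, since $L_K$ is real. Up to these two operations, every sequence $(K,n_K)$ has a subsequence covered by Lemma 3.

## 4 Limiting Boundary Conditions

### 4.1 General Converters

For comparison with the sampled-data poles, let

$$Z_K=\{0\}\cup\{e^s: s\in\operatorname{spec}L_K\}.$$

Let $\mathcal E$ consist of the numbers $e^\sigma$ and their conjugates, where $\sigma$ ranges over the edge exponents.

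**Theorem 1** *Consider Model I, and assume that all $\bar\kappa_i>0$. Then $Z_K$ converges in Hausdorff distance to the compact set*

$$Z=\{0\}\cup\mathcal E\cup\bigcup_{\eta\in[-\infty,\infty]}\operatorname{spec}\Phi(\eta). \tag{12}$$

*In particular, $e^{\alpha_K}\to\max_{z\in Z}|z|$. Moreover, for every continuous function $\varphi$ on $\mathbf C$ that vanishes near $0$,*

$$\frac1{2K+1}\sum_{s\in\operatorname{spec}L_K}\varphi(e^s)\ \longrightarrow\ \int_{-\infty}^\infty\ \sum_{z\in\operatorname{spec}\Phi(\eta)}\varphi(z)\ \frac{\pi\,d\eta}{2\cosh^2\pi\eta}, \tag{13}$$

*where eigenvalues are counted with multiplicity.*

*Proof.* The sets $Z_K$ are uniformly bounded by Lemma 3. Suppose that $e^{s_K}\to z\ne0$ along a subsequence, with $s_K\in\operatorname{spec}L_K$. Choose $n_K$ so that $|\mathbf{Im}\,s_K+2\pi n_K|\le\pi$. The shifted eigenvalues are then bounded, and Lemma 3 applied to a further subsequence gives $z\in Z$.

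Conversely, every point of $Z$ is a limit of points of $Z_K$ along the full sequence. Take $n_K=\lfloor K\tanh\pi\eta\rfloor$ for finite $\eta$, take $n_K=\pm(K-\lfloor\sqrt K\rfloor)$ for infinite $\eta$, and take $n_K=\pm K$ for $\mathcal E$. These two inclusions show that $Z$ is compact and is the Hausdorff limit.

For (13), let $\chi(\nu)=\max(0,1-|\nu|/2\pi)$, so that $\sum_n\chi(\nu+2\pi n)=1$. The sum on the left of (13) equals $\sum_nF_K(n)$, where

$$F_K(n)=\sum_{\sigma\in\operatorname{spec}L_{K,n}}\varphi(e^\sigma)\,\chi(\mathbf{Im}\,\sigma).$$

Only $\sigma$ in a fixed bounded set contribute. There is a constant $c$ such that, for large $K$, $|F_K(n)|\le c$ for all $n$ and $F_K(n)=0$ for $|n|>K+c$. Otherwise, a subsequence would contradict Lemma 3.

For $x=\tanh\pi\eta\in(-1,1)$, Lemma 3(a) gives

$$F_K(\lfloor Kx\rfloor)\to\sum_{z\in\operatorname{spec}\Phi(\eta)}\varphi(z).$$

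Dominated convergence in $x$, with $dx/2=\pi\,d\eta/(2\cosh^2\pi\eta)$, proves (13). □

*Remarks:*

(a) Eigenvalues in a fixed bounded region correspond to $\eta=0$, and they converge to the true exponents. There is thus no conflict with the harmonic balance boundary of [1], which concerns only $s=j\omega_s/2$.

(b) If all $\gamma_i=0$, then $\Phi(\eta)=\Phi$, and only the edge set can cause a wrong limit. This includes fixed switching instants, which belong to the setting of [9].

### 4.2 Two-Stage Converters: the Limiting S Plot

Let $m=1$. With $S(z)$ as in (3), define

$$S_\infty=\max\Big\{\frac{\dot y^0(D^-)+\dot y^0(D^+)}2,\ \ \sup_{|z|=1,\ z\notin\operatorname{spec}M}\mathbf{Re}\,S(z)\Big\}. \tag{14}$$

**Theorem 2** *Consider Model I with $m=1$, $\gamma\ne0$ and $\bar\kappa\ne0$.*

*(a) If $\dot h(D)<S_\infty$, the model is unstable for all large $K$. If $\bar\kappa>0$, it has at least $cK$ unstable eigenvalues for some $c>0$. If $\bar\kappa<0$, it has a positive eigenvalue asymptotic to $2\pi K\cot(\pi\bar\kappa/\gamma)$.*

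*(b) Suppose that $A_i^{\mathsf T}Q+QA_i<0$ for $i=1,2$ and some $Q>0$. If $\dot h(D)>S_\infty$, the model is stable for all large $K$.*

*Proof.* The matrix $\Phi(\eta)$ is similar to $MJ(\eta)$. For $z\notin\operatorname{spec}M$, the rank-one determinant formula gives

$$\det(zI-\Phi(\eta))=\det(zI-M)\,\frac{\dot h(D)-S(z)-j\eta\gamma}{\kappa-j\eta\gamma}. \tag{15}$$

Since $\gamma\neq0$, such a point $z$ is an eigenvalue of $\Phi(\eta)$ for some real $\eta$ if and only if $\mathbf{Re}\,S(z)=\dot h(D)$.

(a) **Case I:** $\bar\kappa>0$. The first entry of (14) is then less than $\dot h(D)$. So $\mathbf{Re}\,S>\dot h(D)$ at some point of the unit circle, and hence at a nearby point outside it. On the other hand, $S(\infty)=\dot y^0(D^-)<\dot h(D)$.

Join the nearby point to infinity by a path in $|z|>1$ that avoids $\operatorname{spec}M$. Some $z_1$ on this path has $\mathbf{Re}\,S(z_1)=\dot h(D)$, so it is an eigenvalue of some $\Phi(\eta_1)$.

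Apply (13) with $0\le\varphi\le1$ supported in $|z|>1$ and $\varphi(z_1)=1$. The integrand is continuous and is positive at $\eta_1$. Hence the number of unstable eigenvalues is at least $cK$.

**Case II:** $\bar\kappa<0$. The equivalence leading to (10) needs only $\kappa^K\neq0$. Take $n=0$, $f=0$ and $\lambda=Kv$, with $v$ in a compact subinterval of $(0,\infty)$.

Since $\|\rho\|_2\to0$, the first line of (10) can be solved for $\zeta$, with $\|\zeta\|_2=o(1)|a|$. The second line becomes $q_K(v)a=0$, where $q_K$ is real and continuous. A Riemann sum for $\tilde\rho(0)$ gives, uniformly in $v$,

$$q_K(v)\to\bar\kappa-\gamma\int_{-1}^1\frac{dx}{v+j2\pi x}=\bar\kappa-\frac\gamma\pi\arctan\frac{2\pi}v .$$

The limit decreases strictly from $\kappa>0$ to $\bar\kappa<0$, and it vanishes at $v=2\pi\cot(\pi\bar\kappa/\gamma)$. So $q_K$ has zeros $v_K$ converging to this value. Taking $a=1$ gives $C\zeta(d^K)=\kappa^K\ne0$. Hence $Kv_K$ is an eigenvalue of $L_K$.

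(b) Here $\bar\kappa>0$ by (14). The matrix $M$ is a strict contraction in the norm defined by $Q$. So $S$ is analytic on $|z|\ge1$, including infinity, and the maximum principle gives $\mathbf{Re}\,S<\dot h(D)$ there.

By (15), all eigenvalues of $\Phi(\eta)$ lie in the open unit disc for real $\eta$. The same holds for $\Phi(\pm\infty)$, which is similar to $M$.

In the edge problem (9), $a=0$, and therefore $\zeta'\in L^2$. Multiply (9) by $\zeta_k^*Q$, sum over $k$ and take real parts:

$$\mathbf{Re}\,\sigma\int_0^1\zeta^*Q\zeta\,d\tau=\mathbf{Re}\int_0^1\zeta^*QA\zeta\,d\tau<0.$$

Thus the compact set $Z$ lies in the open unit disc, and Theorem 1 completes the proof. □

*Remarks:*

(a) Under the Lyapunov hypothesis, the limiting boundary is exactly $\dot h(D)=S_\infty$. The subharmonic oscillation boundary of the converter is $\dot h(D)=S(-1)$.

(b) The first entry of (14) is the large-switching-frequency approximation [1, Eq. (24)]. The second has the form of Tsypkin's circle criterion [14]. That criterion is normally only sufficient for stability, whereas here it is also necessary.

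### 4.3 Buck Converter: the Condition in Terms of the Loop Gain

Let $A_1=A_2$ be Hurwitz, so that the Lyapunov hypothesis holds. This covers the buck converters of [1], where an integrator is represented by a small stable pole. Let the ramp be linear with amplitude $V_h>0$. The loop gain is $T(s)=-C(sI-A_1)^{-1}w/V_h$.

With symmetric sums, the expansion of the hyperbolic cotangent and the Fourier series of $\dot y^0$ at $D$ give

$$\sum_k((s+j2\pi k)I-A_1)^{-1}=\frac I2+M(e^sI-M)^{-1},$$

$$\frac{\dot y^0(D^-)+\dot y^0(D^+)}2=V_h\sum_k(1-e^{j2\pi kD})\,T(jk\omega_s).$$

Hence $\dot h(D)>S_\infty$ is equivalent to $\bar\kappa>0$ together with

$$\mathbf{Re}\sum_{k=-\infty}^{\infty}\Big[(1-e^{j2\pi kD})\,T(jk\omega_s)-T(j(\nu+k\omega_s))\Big]<1\qquad\text{for every real }\nu. \tag{16}$$

At $\nu=\omega_s/2$, this is the subharmonic oscillation condition [1, Eq. (79)]. When $\gamma\ne0$, the limiting model imposes that condition at all frequencies, including those near the LC resonance.

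In the notation of [1], $\gamma=CB_{11}v_s$. It is nonzero in current mode control. It is also nonzero in proportional voltage mode control and $V^2$ control whenever the equivalent series resistance (ESR) is positive, however small.

For the type II and type III compensators of [1], $\gamma=0$, and Theorem 2 does not apply. By Theorem 1, the limit then consists of $0$, the true poles and the edge set. Away from the shifted open-loop poles, (9) reduces to $\kappa/V_h+\sum_{k\ge0}T(\sigma+jk\omega_s)=0$.

## 5 Application to Current and Voltage Mode Control

**Example 1.** (*Both boundaries in closed form.*) Consider peak current control of an RL circuit without a ramp. In normalized units, $\dot x=1-ax$ in $S_1$ and $\dot x=-ax$ in $S_2$, where $a>0$. The switch opens when $ax=p$, with $0<p<1$. Then

$$C=-1,\quad \gamma=-1,\quad \kappa=1-p,\quad \Phi=-\frac{e^{-a}p}{1-p},\quad S(z)=p-1-\frac{e^{-a}}{z-e^{-a}}.$$

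The converter is stable for $p<1/(1+e^{-a})$. On the unit circle, $\mathbf{Re}\,S\le p-1+1/(e^a+1)$, so $S_\infty=p-\frac12$.

For $\frac12<p<1/(1+e^{-a})$, the converter is therefore stable, while the standard model is unstable for all large $K$. The model loses the extra stable range that resistance provides, an effect noted in [1, Eq. (38)]. □

**Example 2.** (*A quarter of the eigenvalues are unstable.*) Take the voltage mode buck converter of [1, Example 1]. Its parameters are $k_p=80$, $V_h=1$, $f_s=1$ MHz, inductance $1\ \mu$H, capacitance $100\ \mu$F, load $2\ \Omega$ and ESR $2$ m$\Omega$. Let $v_s=8$, and choose $v_r\approx4.01$ so that $D=1/2$. Then

$$T(s)=\frac{640(1+0.2s)}{100.1s^2+0.7s+1}.$$

The remaining decimals are rounded numerical values. If $g$ is the impulse response of $T(s)$, then

$$\begin{aligned}
1-S(z)&=1+\sum_{k\ge0}\big[g(k+\tfrac12)-g(k+1)\big]+\sum_{k\ge1}g(k)z^{-k}\\
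&\approx2.4376+\frac{7.6242z-1.2698}{z^2-1.9831z+0.9930}.
\end{aligned}$$

The sampled-data poles are $-0.572\pm0.380j$, so the converter is stable. One has $\gamma\approx-1.279$ and $\bar\kappa\approx1.798$. However, $\mathbf{Re}\,S(j)\approx2.40>1$. By Theorem 2(a), the standard model is unstable for all large $K$.

From (15), $\Phi(\eta)$ has one eigenvalue outside the unit circle for $|\eta|$ between about $0.179$ and $7\times10^3$. This range has weight about $1-\tanh(0.179\pi)\approx0.49$ in (13). So, for large $K$, about $0.49(2K+1)$ of the $2(2K+1)$ eigenvalues are unstable.

A numerical evaluation indicates that the failure begins early. The characteristic equation of the model is $\kappa^K+\sum_{|k|\le K}T(s+jk\omega_s)=0$. For $K=2$, one has $\kappa^K\approx1.65$. The Nyquist plot of the sum crosses the real axis near $-1.75$, at the frequencies $\pm1.64\omega_s$, and it encircles $-\kappa^K$. □

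## 6 Recovery of the Sampled-Data Boundary

The two entries of (14) come from two different defects. The sideband imbalance matters only for disturbances near high harmonics, and damping suppresses these. The mean slope appears because the comparator looks at a rounded corner, and averaging over a short preceding interval restores the left slope.

**Theorem 3** *Consider Model III, or Model II with all $\bar\kappa_i>0$. Then $Z_K$ converges in Hausdorff distance to*

$$\{tz:\ z\in\operatorname{spec}\Phi,\ 0\le t\le1\}. \tag{17}$$

*Hence $e^{\alpha_K}$ converges to the spectral radius of $\Phi$. For all large $K$, the model is stable if this radius is less than one, and unstable if it is greater than one.*

*Proof.* The sets $Z_K$ are uniformly bounded by Lemma 3. Let $e^{s_K}\to z_*\ne0$ along a subsequence, and choose $n_K$ as in the proof of Theorem 1. Pass to a further subsequence on which $2\pi\varepsilon|n_K|\to\mu\in[0,\infty]$. Lemma 3(e) excludes $\mu=\infty$, and Lemma 3(d) gives $z_*\in e^{-\mu}\operatorname{spec}\Phi$.

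Conversely, given $\mu\ge0$, take $n_K=\lfloor\mu/(2\pi\varepsilon)\rfloor$. Since $\varepsilon\to0$, Lemma 3(d) shows that each point of $e^{-\mu}\operatorname{spec}\Phi$ is a limit of points of $Z_K$. □

*Remarks:*

(a) Model III needs only the standing assumption. The single choice $\varepsilon=K^{-1/3}$, $\theta=K^{-1/2}$ works for every such converter, and it adds no states.

(b) The scale $1/K$ of the damping is sharp. If $\varepsilon K\to0$, Theorem 2 still applies and the model of Example 2 remains unstable. If $\varepsilon K\to\infty$ and $\varepsilon\log K\to0$, it becomes stable.

(c) The theorems are asymptotic. They do not bound the number of harmonics needed for a given converter.

## 7 Conclusion and Contributions

Harmonic balance and sampled-data analysis give the same subharmonic oscillation boundary. The standard time-invariant model built from the same harmonics can nevertheless have a different stability boundary, and the difference persists as $K\to\infty$. Under the standing assumption of Section 2, three contributions have been made.

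First, when all $\bar\kappa_i>0$, the limit of the entire spectrum is (12), and its density is (13). This holds for any order and any number of stages.

Second, for two stages with a corner in the feedback signal and a common quadratic Lyapunov function, the limiting boundary is $\dot h(D)=S_\infty$, with $S_\infty$ given by (14). For the buck converter, the limiting stability condition is (16) together with the mean-slope condition.

Third, Model III keeps the size and time invariance of the standard model, and its growth factor per cycle converges to that of the converter.
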